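# Smoothing Renewable Generation Online at All Curtailment Levels with the Optimal Peak Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—A renewable plant uses energy storage to smooth its injection without knowing future generation. Mo, Su, and Chen characterized the best deterministic competitive ratio π\* for the peak injection, which they use as a proxy for curtailment. We show that the same ratio governs curtailment at all levels at once. With lossless storage and arbitrary rate limits, one online algorithm injects no more energy above π\*L than a clairvoyant plant must curtail under the export cap L. This holds simultaneously for every L above a floor set by the generation lower bounds, and π\* cannot be reduced. With round-trip efficiency η, the threshold π\*L is retained, and the excess energy is at most 1/η times the curtailment of a plant that knows the cap. For lossless storage and a time-invariant lower bound on generation, the algorithm is π\*-competitive for every symmetric norm of the injection. This simultaneous ratio is optimal, even with randomization. If in addition the rate limits are absent, the storage holds one slot of maximum generation, and the horizon is long, the optimal ℓ_p ratio is Θ(θ^{(1−1/p)/2}) for generation bounds of ratio θ. Our algorithm attains this order for all p at once. For finite p, the earlier peak-optimal algorithms incur its square as the horizon grows.**

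***Index Terms*—Energy storage management, curtailment, competitive online algorithms, majorization.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $T$, $\boldsymbol e$ | number of slots, generation profile |
| $\underline e_t,\overline e_t$ | bounds on the generation in slot $t$ |
| $\boldsymbol e^t$ | first $t$ entries of $\boldsymbol e$, followed by lower bounds |
| $c$, $\bar\delta_c$, $\bar\delta_d$ | capacity, charge limit, discharge limit |
| $\eta_c,\eta_d$ | efficiencies in $(0,1]$, with $\eta=\eta_c\eta_d$ |
| $\boldsymbol f$, $\boldsymbol x$ | online and offline injection vectors |
| $v(\boldsymbol e)$ | optimal offline peak |
| $\pi^*$ | optimal deterministic competitive ratio for the peak |
| $E_L(\boldsymbol f)$ | energy injected above level $L$ |
| $K_L(\boldsymbol e)$ | curtailment of a plant that knows the cap $L$ |
| $[m..n]$, $[w]^+$ | $\{m,\dots,n\}$ with $[n]=[1..n]$, and $\max\{w,0\}$ |

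## I. INTRODUCTION

A grid that cannot accept all the output of a renewable plant curtails the part above some export level. Storage lets the plant move energy from high-output slots to low-output ones. The plant must act without knowing future generation, and often without knowing which export level will matter.

Mo, Su, and Chen [1] approach this task through the online peak-injection minimization problem (PIM). They characterize its best deterministic competitive ratio (CR) $\pi^*$ and attain it with an algorithm called pCR-PIM. Their motivation is less curtailment and smoother output, and they report empirically that minimizing the peak improves other metrics too. Their guarantees concern only the peak.

The distinction matters. A peak guarantee constrains a single order statistic of the output. After one long period of high generation, a peak-optimal algorithm can stop smoothing altogether, and we show that this happens to both algorithms of [1]. Offline, no choice of metric is needed, since with ideal storage one schedule is optimal for all the usual convex metrics [8], [9]. Online, it is unclear how much competitiveness must be given up to protect every level. The levels share one battery, and a discharge that prepares for a high peak creates excess energy at lower levels.

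We prove that, with lossless storage, nothing has to be given up. Our contributions are as follows.

▷ In Section IV, we turn a deterministic peak guarantee into a guarantee at all levels. With lossless storage, our algorithm satisfies

$$\sum_{t=1}^T[f_t-\pi^*L]^+\;\le\;\min_{\boldsymbol x\text{ feasible}}\ \sum_{t=1}^T[x_t-L]^+ \tag{1}$$

for all $L$ above a floor. If the generation has a time-invariant lower bound, this covers every cap that some profile can meet without curtailment. The single level $L=v(\boldsymbol e)$ recovers the optimal peak guarantee of [1]. We also treat the full model of [1], with losses, rate limits, and no simultaneous charging and discharging. There we obtain a trade-off between the threshold and the excess volume. A version of the guarantee holds on every time window.

▷ In Section V, we take lossless storage and a time-invariant lower bound. We show that the best CR attainable for all symmetric norms at once is exactly $\pi^*$. We also bound every increasing convex cost. For $\ell_p$ norms the ratio is at most $(\pi^*)^{1-1/p}$ against schedules that end with empty storage, and this bound can be attained.

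▷ In Section VI, we determine the optimal CR of each $\ell_p$ norm up to absolute constants, for ideal storage of sufficient capacity and long horizons. Our algorithm has the optimal order for every $p$. For finite $p$, the algorithms of [1] have at least the square of that order as $T\to\infty$.

The algorithm injects as much as it can without violating any of its target inequalities. The work lies in proving that the storage never overflows. We show that an overflow would yield a rising sequence of levels. The curtailed profiles at these levels can be spliced into one profile on which no online algorithm meets the peak guarantee.

All proofs are in the Appendix.

## II. RELATED WORK

### A. Online Peak Minimization

Competitive peak shaving with a battery was studied by Bar-Noy *et al.* [2], [3] and by Mo *et al.* [4]. Related results concern electric vehicle charging [5] and minimax resource scheduling [6]. A recurring idea is to hold the online objective within a fixed multiple of the offline optimum for the input seen so far. It is developed under the name CR-Pursuit in [7].

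We take the model, the reference profiles $\boldsymbol e^t$, and the characterization of $\pi^*$ from [1]. Our algorithm applies the pursuit idea to a continuum of cumulative objectives. Its bookkeeping resembles a greedy shaper with many token buckets [18].

### B. Storage Operation beyond the Peak

Majorization-minimal offline schedules go back to Veinott [8] and are used for video smoothing in [9]. When the level to be met is known, greedy policies minimize unserved energy, even for certain heterogeneous fleets [10]. Convex weightings of unserved energy are studied in [11]. Recent competitive analyses treat price-driven procurement with a smoothing penalty [12] or a peak charge [13], each for a specified objective. We know of no earlier online storage algorithm with a competitive guarantee at all levels, or for all symmetric norms.

### C. Online Algorithms for Many Objectives

Goel, Meyerson, and Plotkin [14] use approximate majorization in online load balancing. Banerjee, Deo-Campo Vuong, and Kleinberg [15], [16] show that water-filling is minimax optimal for a broad class of objectives in online allocation. In those problems the coordinates are agents whose loads accumulate. Ours are time slots, each fixed irrevocably and coupled to the others by inventory constraints.

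Closer in spirit is the speed-scaling algorithm of Bansal, Kimbrel, and Pruhs [17]. It is optimally competitive for the maximum speed and also competitive for energy, through a separate analysis of that particular algorithm. Our argument needs only the existence of a peak guarantee, and it preserves the constant. Theorem 3 has the form of classical interpolation between $L^1$ and $L^\infty$ [19], but it does not follow from that theory. Indeed, pCR-PIM is competitive at both endpoints and violates the interpolated bound.

## III. SYSTEM MODELING AND PROBLEM FORMULATION

### A. System Modeling

**Renewable generation:** The profile $\boldsymbol e$ lies in a known box $\mathcal E=\prod_{t\in[T]}[\underline e_t,\overline e_t]$ with $\underline e_t\ge0$. We speak of a *common lower bound* if $\underline e_t=\underline e$ for all $t$, as in the experiments of [1]. For $t\in[0..T]$, put

$$\boldsymbol e^t=(e_1,\dots,e_t,\underline e_{t+1},\dots,\underline e_T).$$

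**Energy storage:** The storage starts empty and cannot charge and discharge in the same slot. Hence the injection $f_t$ determines both amounts. Define

$$g(w)=\eta_c[w]^+-[-w]^+/\eta_d,\qquad G(w)=g(\max\{w,-\bar\delta_d\}).$$

A schedule $\boldsymbol f\ge\boldsymbol 0$ is *feasible* for $\boldsymbol e$ if, with $s_0=0$,

$$-\bar\delta_d\le e_t-f_t\le\bar\delta_c,\qquad s_t=s_{t-1}+g(e_t-f_t)\in[0,c]$$

for all $t$. Here $s_t$ is the state of charge (SoC). This is the feasible set of PIM in [1]. The rate limits may be infinite.

The function $G$ is nondecreasing and $(1/\eta_d)$-Lipschitz, and $G\ge g$. On $[-\bar\delta_d,\infty)$ it equals $g$ and has slope at least $\eta_c$.

The storage is *lossless* if $\eta=1$. In that case we may also read $e_t$ as a load and $c-s_t$ as the stored energy. The model then describes peak shaving with an initially full battery, and $\bar\delta_d=0$ forbids recharging.

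### B. Problem Formulation

Let $v(\boldsymbol e)$ be the smallest value of $\max_tx_t$ over feasible schedules $\boldsymbol x$. For a level $L\ge0$, let

$$E_L(\boldsymbol f)=\sum_{t\in[T]}[f_t-L]^+ .$$

This is the energy lost if the grid cuts $\boldsymbol f$ off at $L$. An online algorithm chooses $f_t$ from $e_1,\dots,e_t$ and the model parameters. It is not told $L$. We want one algorithm that controls $E_L$ for all $L$.

### C. Offline Benchmark with a Known Cap

Consider a plant that knows the cap $L$. It stores generation above $L$ as far as it can and curtails the rest. When generation is below $L$, it discharges up to the cap. Its curtailment $k_t$ and SoC $q_t$ obey $q_0=0$ and

$$\begin{aligned}k_t(L)&=\max\{0,\ e_t-L-\bar\delta_c,\ e_t-L-(c-q_{t-1}(L))/\eta_c\},\\ q_t(L)&=[q_{t-1}(L)+G(e_t-k_t(L)-L)]^+.\end{aligned}\tag{2}$$

We call it the *capped plant* and write $K_L(\boldsymbol e)=\sum_tk_t(L)$.

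**Proposition 1.** *Let $L\ge0$.*

*(a) The following are equivalent: $v(\boldsymbol e)\le L$; $K_L(\boldsymbol e)=0$; and*

$$e_t\le L+\bar\delta_c\ \ \forall t,\qquad \sum_{t=m}^nG(e_t-L)\le c\ \ \forall[m..n]\subseteq[T].\tag{3}$$

*In particular, $v$ is nondecreasing in each coordinate.*

*(b) Some feasible schedule has $E_L=K_L(\boldsymbol e)$. Every feasible schedule $\boldsymbol x$ satisfies $K_L(\boldsymbol e)\le E_L(\boldsymbol x)/\eta$ and*

$$\sum_{t=m}^nk_t(L)\le\frac1\eta\sum_{t=m}^n[x_t-L]^++\frac c{\eta_c}\quad\forall[m..n]\subseteq[T].$$

Thus, for lossless storage, $K_L(\boldsymbol e)$ is the clairvoyant minimum of $E_L$.

## IV. AN ONLINE ALGORITHM FOR ALL CURTAILMENT LEVELS

### A. Peak Guarantees

**Definition 1.** *A* margin *is a continuous nondecreasing function $r:[0,\infty)\to[0,\infty)$. It is* achievable *if some deterministic online algorithm is feasible and satisfies $\max_tf_t\le v(\boldsymbol e)+r(v(\boldsymbol e))$ for all $\boldsymbol e\in\mathcal E$.*

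The margin $r(L)=(\pi-1)L$ expresses a CR of $\pi$, and a constant margin expresses additive regret. The next lemma is essentially [1, Lemma 1 and Theorem 1]. We include a proof for completeness.

**Lemma 1.** *A margin $r$ is achievable if and only if*

$$\sum_{t=m}^nG\big(z_t-v(\boldsymbol z^t)-r(v(\boldsymbol z^t))\big)\le c\tag{4}$$

*for all $\boldsymbol z\in\mathcal E$ and $[m..n]\subseteq[T]$. There is a least $\pi^*\ge1$ for which $(\pi^*-1)L$ is achievable, and $\pi^*\le1+(T-1)/\eta$.*

### B. Online Algorithm Design

The algorithm tracks all levels above a nondecreasing floor

$$\lambda_t=\begin{cases}v(\boldsymbol e^0),&\text{with a common lower bound},\\ \min\{\max_\tau\underline e_\tau,\ v(\boldsymbol e^t)\},&\text{otherwise}.\end{cases}$$

In both cases $\lambda_T\le v(\boldsymbol e)$ and $\lambda_T\le\max_\tau\underline e_\tau$.

Fix a margin $r$ and a parameter $\beta\in[1,1/\eta]$. For lossless storage, necessarily $\beta=1$. The online threshold associated with the offline level $L$ is

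$$y(L)=L+\frac{r(L)}{\beta\eta}.$$

In slot $t$, level $L$ earns the *credit*

$$\Delta_t(L)=K_L(\boldsymbol e^t)-K_L(\boldsymbol e^{t-1}),$$

which is known once $e_t$ is observed. Injection above $y(L)$ is paid for from a budget $B_t(L)$.

> **Algorithm 1: All-Level Pursuit, ALP$(r,\beta)$**
>
> Set $s_0=0$ and $B_0\equiv0$. For $t=1,\dots,T$, observe $e_t$ and compute, for $L\ge\lambda_t$:
>
> 1. $R_t(L)=B_{t-1}(L)+\beta\Delta_t(L)$;
> 2. $u_t=\min_{L\ge\lambda_t}\{y(L)+R_t(L)\}$;
> 3. $f_t=\min\{u_t,\ e_t+\bar\delta_d,\ e_t+\eta_ds_{t-1}\}$;
> 4. $s_t=s_{t-1}+g(e_t-f_t)$;
> 5. $B_t(L)=\min\{R_t(L)-[f_t-y(L)]^+,\ s_t/\eta_c\}$.

Step 2 finds the largest injection that overdraws no budget. The truncation in Step 5 keeps old credit from being spent much later. No step checks the constraint $s_t\le c$.

### C. Performance Guarantee

**Theorem 1.** *Let $r$ be achievable and $\beta\in[1,1/\eta]$. Then ALP$(r,\beta)$ is feasible for every $\boldsymbol e\in\mathcal E$. For every $[m..n]\subseteq[T]$ and every $L\ge\lambda_n$,*

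$$\sum_{t=m}^n[f_t-y(L)]^+\le\beta\big(K_L(\boldsymbol e^n)-K_L(\boldsymbol e^{m-1})\big)+\frac{s_{m-1}}{\eta_c}.\tag{5}$$

*In particular,*

$$E_{y(L)}(\boldsymbol f)\le\beta K_L(\boldsymbol e)\qquad\text{for all }L\ge\lambda_T.\tag{6}$$

Write ALP$^*(\beta)$ for the algorithm with $r(L)=(\pi^*-1)L$, and ALP$^*$ in the lossless case. Its thresholds are $y(L)=\pi_\beta L$, where

$$\pi_\beta=1+\frac{\pi^*-1}{\beta\eta}.$$

**Corollary 1.**

*(a) For lossless storage, ALP$^*$ satisfies (1) for all $L\ge\lambda_T$. More generally, a margin $r$ is achievable for the peak if and only if some online algorithm satisfies $E_{L+r(L)}(\boldsymbol f)\le K_L(\boldsymbol e)$ for all $\boldsymbol e\in\mathcal E$ and $L\ge\lambda_T$.*

*(b) For any efficiencies and all $L\ge\lambda_T$, ALP$^*(1/\eta)$ satisfies $E_{\pi^*L}(\boldsymbol f)\le K_L(\boldsymbol e)/\eta$, and ALP$^*(1)$ satisfies $E_{\pi_1L}(\boldsymbol f)\le K_L(\boldsymbol e)$.*

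*(c) If $\rho<\pi^*$ and $\pi^*>1$, no deterministic online algorithm satisfies $E_{\rho L}(\boldsymbol f)\le MK_L(\boldsymbol e)$ for all $\boldsymbol e\in\mathcal E$ and $L\ge\lambda_T$, whatever the constant $M$. For lossless storage, no randomized algorithm does so in expectation.*

*(d) For lossless storage, every window $[m..n]$, every $L\ge\max_t\underline e_t$, and every feasible $\boldsymbol x$, ALP$^*$ satisfies*

$$\sum_{t=m}^n[f_t-\pi^*L]^+\le\sum_{t=m}^n[x_t-L]^++2c.$$

Part (c) shows that raising the threshold is unavoidable. Part (d) shows that earlier events, however extreme, cost at most $2c$ on any later window.

### D. Why the Storage Does Not Overflow

Fix $\boldsymbol e\in\mathcal E$ and define the *trimmed generation* $z_t(L)=e_t-\Delta_t(L)$. The first ingredient is that trimmed profiles are nested and stay in $\mathcal E$.

**Lemma 2.** *Let $t\in[T]$ and $L\ge\lambda_t$. Then $K_L(\boldsymbol e^0)=0$, and:*

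*(a) $\underline e_t\le z_t(L)\le\min\{e_t,L+\bar\delta_c\}$, and $z_t(L)\ge L$ whenever $\Delta_t(L)>0$;*

*(b) $z_t(\cdot)$ is nondecreasing on $[\lambda_t,\infty)$;*

*(c) $v(z_1(L),\dots,z_t(L),\underline e_{t+1},\dots,\underline e_T)\le L$.*

Next define

$$w_t(L)=G(e_t-y(L))-\beta\eta_c\Delta_t(L).$$

This is the SoC increment from targeting the injection $y(L)$, less the value of the new credit. A *staircase* on $[m..n]$ is a sequence $\ell_m\le\dots\le\ell_n$ with $\ell_t\ge\lambda_t$. Its *weight* is $\sum_{t=m}^nw_t(\ell_t)$. The empty staircase has weight zero.

**Lemma 3.** *If $r$ is achievable, every staircase has weight at most $c$.*

This is where the peak guarantee enters. By nestedness, the spliced profile $z_t(\ell_t)$ has offline peak at most $\ell_t$ at each time $t$. We can therefore apply (4) to it.

Let $W_t(L)$ be the supremum of the weights of the empty staircase and of all staircases on intervals $[m..t]$ with $\ell_t\le L$.

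**Lemma 4.** *For all $t\in[T]$ and $L\ge\lambda_t$, Algorithm 1 satisfies*

$$B_t(L)\ge0,\qquad s_t\le W_t(L)+\eta_cB_t(L).$$

A sufficiently high level never earns credit. At such a level, Lemmas 3 and 4 give $s_t\le c$.

Although the algorithm refers to a continuum of levels, only a few need to be examined.

**Proposition 2.** *Given $\pi^*$, each decision of ALP$^*(\beta)$ can be computed exactly in $\mathcal O(T^2)$ arithmetic operations.*

Any upper bound on $\pi^*$, such as those discussed in [1], can be used in its place in the algorithm and its guarantees.

## V. EXTENSION TO ALL SYMMETRIC NORMS AND CONVEX COSTS

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms and the average of the $j$ largest injections. An algorithm is $\rho$-competitive for a norm if $\|\boldsymbol f\|\le\rho\|\boldsymbol x\|$ for every $\boldsymbol e\in\mathcal E$ and every feasible $\boldsymbol x$. For randomized algorithms we use $\mathbb E\|\boldsymbol f\|$ and an oblivious adversary.

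**Theorem 2.** *Assume a common lower bound.*

*(a) For lossless storage, ALP$^*$ is $\pi^*$-competitive for every symmetric norm. No deterministic or randomized online algorithm has a smaller ratio for all symmetric norms.*

*(b) For any efficiencies, ALP$^*(\beta)$ is $(\max\{\pi_\beta,\beta\}/\eta)$-competitive for every symmetric norm.*

Norms other than the peak admit a stronger bound.

**Theorem 3.** *Assume lossless storage and a common lower bound. Let $\boldsymbol f$ be the output of ALP$^*$, let $\boldsymbol x$ be feasible, and let $\gamma\ge1$ satisfy $\sum_tf_t\le\gamma\sum_tx_t$. For every nondecreasing convex $h:[0,\infty)\to\mathbb R$ with $h(0)=0$,*

$$\sum_th(f_t)\le\frac\gamma{\pi^*}\sum_th(\pi^*x_t).$$

*In particular, for every $p\in[1,\infty]$,*

$$\|\boldsymbol f\|_p\le(\pi^*)^{1-1/p}\,\gamma^{1/p}\,\|\boldsymbol x\|_p .$$

*One can take $\gamma=1$ if $\boldsymbol x$ ends with empty storage or if $\underline e=0$.*

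The factor $\gamma$ accounts for energy that the offline schedule leaves in storage. As an illustration, take $\pi^*=1.128$, a value reported for lossless storage in [1, Table I]. The algorithm is then within $12.8\%$ of the optimum for every symmetric norm. In $\ell_2$, it is within $6.3\%$ of every schedule that ends empty.

Neither hypothesis of Theorem 2(a) can be dropped. In the following two examples, $T=3$ and there are no rate limits.

**Example 1 (time-varying lower bounds).** Let the storage be lossless with $c=1$. Let $e_1=1$, $e_2\in[0,1]$, and $e_3=3$. Passing the first two slots through gives the optimal peak $2$, so $\pi^*=1$. The unique $\ell_2$-optimal schedule has $x_1=(1+e_2)/2$, which no online algorithm can match.

**Example 2 (losses).** Let $\eta<1$ and $0<c\le\eta_c$, and let $\boldsymbol e=(1,1,1)$ be known, so $\pi^*=1$. The only peak-optimal schedule charges $c/(3\eta_c)$ in each slot and injects $3-c/\eta_c$ in total. Filling, emptying, and refilling the storage injects $3-2c/\eta_c+\eta_dc$, which is less. Even offline, no schedule is optimal for both $\ell_1$ and $\ell_\infty$.

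## VI. PERFORMANCE COMPARISON

Our comparison is analytical. Throughout this section the storage is lossless and has no rate limits, and the generation bounds $[\underline e,\overline e]$ do not depend on time.

### A. Optimality for Individual Norms

The bound of Theorem 3 can be exact for all $p$ at once.

**Proposition 3.** *Let $T\ge2$, $\underline e=0$, and $\overline e=c=1$. Then $\pi^*=T$. For every $p\in[1,\infty]$, the optimal CR for $\ell_p$ is $(\pi^*)^{1-1/p}$, and ALP$^*$ attains it.*

With a positive lower bound, the optimal ratio is bounded independently of the horizon.

**Theorem 4.** *Let $\underline e>0$, $\theta=\overline e/\underline e$, $c\ge\overline e$, and $T\ge8c/\underline e$. For every $p\in[1,\infty]$, the CR of ALP$^*$ for $\ell_p$ is at most $2\,\theta^{(1-1/p)/2}$. Every deterministic or randomized online algorithm, even one designed for that $p$, has CR at least $\theta^{(1-1/p)/2}/40$.*

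### B. Comparison with Peak-Optimal Algorithms

Both pCR-PIM$(\pi^*)$ and its anytime-optimal version [1, Algorithms 2 and 3] charge only the generation that exceeds some multiple, at least one, of $v(\boldsymbol e^t)$. They therefore satisfy

$$f_t\ge\min\{e_t,v(\boldsymbol e^t)\}.\tag{7}$$

**Proposition 4.** *In the setting of Theorem 4, fix $c$, $\underline e$, and $\overline e$ with $\theta\ge64$, and let $T\to\infty$. Consider any algorithm satisfying (7). There are profiles on which, for $L=2\underline e$, its excess $E_{\pi^*L}(\boldsymbol f)$ grows linearly in $T$ while $K_L(\boldsymbol e)$ stays bounded. For each finite $p$, the lower limit of its CR for $\ell_p$ is at least $\theta^{1-1/p}/8$.*

On the same profiles, the excess of ALP$^*$ stays bounded by (1).

## VII. CONCLUSION

For lossless storage, the optimal peak ratio is also the optimal threshold ratio for curtailment at all levels above the floor. With a common lower bound, it is the optimal simultaneous ratio for all symmetric norms. Peak minimization thus identifies the right constant, although the existing peak-optimal algorithms must be replaced to obtain these guarantees.

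Several questions remain. With losses, we obtain either the threshold ratio $\pi^*$ or the volume factor one, and we do not know whether both can hold together. Our guarantees do not control troughs, so they give no competitive ratio for the range or the variance. We also do not claim the anytime optimality of [1], and combining it with (6) would be useful.

## REFERENCES

[1] Y. Mo, J. Su, and M. Chen, "Competitive online algorithms for smoothing renewable generation with energy storage," manuscript.

[2] A. Bar-Noy, M. P. Johnson, and O. Liu, "Peak shaving through resource buffering," in *Proc. WAOA*, 2008, pp. 147–159.

[3] A. Bar-Noy, Y. Feng, M. P. Johnson, and O. Liu, "When to reap and when to sow – Lowering peak usage with realistic batteries," in *Proc. WEA*, 2008, pp. 194–207.

[4] Y. Mo, Q. Lin, M. Chen, and S. J. Qin, "Optimal online peak minimization using energy storage," arXiv:2103.00005, 2021.

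[5] S. Zhao, X. Lin, and M. Chen, "Robust online algorithms for peak-minimizing EV charging under multistage uncertainty," *IEEE Trans. Autom. Control*, vol. 62, pp. 5739–5754, 2017.

[6] B. Hunsaker, A. J. Kleywegt, M. W. P. Savelsbergh, and C. A. Tovey, "Optimal online algorithms for minimax resource scheduling," *SIAM J. Discrete Math.*, vol. 16, pp. 555–590, 2003.

[7] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, "Competitive online optimization under inventory constraints," in *Proc. SIGMETRICS*, 2019.

[8] A. F. Veinott, Jr., "Least d-majorized network flows with inventory and statistical applications," *Manage. Sci.*, vol. 17, 1971.

[9] J. D. Salehi, Z.-L. Zhang, J. Kurose, and D. Towsley, "Supporting stored video: Reducing rate variability and end-to-end resource requirements through optimal smoothing," *IEEE/ACM Trans. Netw.*, vol. 6, 1998.

[10] M. P. Evans, S. Tindemans, and D. Angeli, "Minimising unserved energy using heterogeneous storage units," arXiv:1807.09044, 2018.

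[11] J. Cruise and S. Zachary, "Optimal scheduling of energy storage resources," arXiv:1808.05901, 2018.

[12] A. Lechowicz, N. Christianson, M. Hajiesmaili, A. Wierman, and P. Shenoy, "Online smoothed demand management," arXiv:2511.18554, 2025.

[13] J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, and M. Hajiesmaili, "Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement," arXiv:2610.31447, 2026.

[14] A. Goel, A. Meyerson, and S. Plotkin, "Approximate majorization and fair online load balancing," *ACM Trans. Algorithms*, vol. 1, 2005.

[15] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Water-filling is universally minimax optimal," arXiv:2603.26893, 2026.

[16] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Majorization minimax optimality: A new analysis paradigm for online resource allocation," arXiv:2612.04735, 2026.

[17] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed scaling to manage energy and temperature," *J. ACM*, vol. 54, 2007.

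[18] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[19] C. Bennett and R. Sharpley, *Interpolation of Operators*. Academic Press, 1988.

[20] R. Bhatia, *Matrix Analysis*. Springer, 1997.

## APPENDIX

We use Lindley's identity: if $q_0=0$ and $q_t=[q_{t-1}+a_t]^+$, then $q_t$ is the largest sum of the $a_\tau$ over a possibly empty interval ending at $t$.

### A. Proof of Proposition 1

(a) Suppose that $\boldsymbol x$ is feasible with peak at most $L$. Then $e_t-L\le e_t-x_t\le\bar\delta_c$. Also, $G(e_t-L)\le G(e_t-x_t)$, and the right-hand side is the SoC increment of $\boldsymbol x$. This gives (3).

Suppose that (3) holds and that the capped plant has not curtailed before slot $t$. Lindley's identity gives $q_{t-1}+G(e_t-L)\le c$, so $k_t=0$. By induction, $K_L(\boldsymbol e)=0$.

Finally, if $K_L(\boldsymbol e)=0$, the capped plant's schedule is feasible with peak at most $L$. Monotonicity of $v$ follows from (3).

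(b) Adding $k_t$ back to the capped plant's injection gives a feasible schedule with $E_L=K_L(\boldsymbol e)$.

Now let $\boldsymbol x$ be feasible with SoC $\sigma_t$, and put $P_t=[q_t-\sigma_t]^+$. We claim that

$$\eta_ck_t+P_t\le P_{t-1}+[x_t-L]^+/\eta_d.\tag{8}$$

If $k_t>0$, then $e_t-k_t\ge L$. Hence in all cases $q_t+\eta_ck_t=[q_{t-1}+G(e_t-L)]^+$. The Lipschitz bound on $G$ gives

$$\sigma_t\ge\sigma_{t-1}+G(e_t-L)-[x_t-L]^+/\eta_d.$$

Together with $\sigma_t\ge0$, these imply

$$q_t+\eta_ck_t-\sigma_t\le P_{t-1}+[x_t-L]^+/\eta_d.$$

This proves (8) if $k_t=0$ or $q_t\ge\sigma_t$. In the remaining case, $P_t=0$ and $q_t<c$. The curtailment is then caused by the charge limit, so $k_t=e_t-L-\bar\delta_c\le x_t-L$. Since $\eta_c\le1/\eta_d$, (8) holds again.

Summing (8), with $P_0=0$ and $0\le P_t\le c$, proves both bounds. ∎

### B. Proof of Lemma 1

Put $\varphi(L)=L+r(L)$, and suppose that an algorithm achieves $r$. Its injection $f_t$ in slot $t$ is the same on $\boldsymbol z$ as on $\boldsymbol z^t\in\mathcal E$. Hence $f_t\le\varphi(v(\boldsymbol z^t))$, and its SoC increment in slot $t$ is at least $G(z_t-\varphi(v(\boldsymbol z^t)))$. Summing gives (4).

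Conversely, assume (4) and inject

$$\min\{\varphi(v(\boldsymbol z^t)),\ z_t+\bar\delta_d,\ z_t+\eta_ds_{t-1}\}.$$

The peak is at most $\varphi(v(\boldsymbol z))$, and the charge limit holds by (3). The SoC obeys $s_t=[s_{t-1}+G(z_t-\varphi(v(\boldsymbol z^t)))]^+$, so it is at most $c$ by Lindley's identity.

For $r(L)=(\pi-1)L$, condition (4) is closed in $\pi$. It remains to verify it for $\pi=1+(T-1)/\eta$. Write $v_t=v(\boldsymbol z^t)$. By shortening the interval, we may assume that its last term is positive. That term then equals $G(z_n-v_n)-\eta_c(\pi-1)v_n$. Each earlier term is at most $G(z_t-v_n)+v_n/\eta_d$. Applying (3) to $\boldsymbol z^n$ bounds the sum by

$$c+v_n\big((T-1)/\eta_d-\eta_c(\pi-1)\big)=c.\qquad∎$$

### C. Proof of Lemma 2

We consider three ranges of $L$.

*Range 1: $L\ge\max_\tau\underline e_\tau$.* Slots that generate their lower bound cause no curtailment. Hence $K_L(\boldsymbol e^0)=0$ and $\Delta_t(L)=k_t(L)$, which gives

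$$z_t(L)=\min\{e_t,\ L+\bar\delta_c,\ L+(c-q_{t-1}(L))/\eta_c\}.$$

Part (a) follows. Recursion (2) can be written as

$$q_t(L)=\min\big\{c,\ [q_{t-1}(L)+G(\min\{e_t-L,\bar\delta_c\})]^+\big\}.\tag{9}$$

By induction, $q_t$ is nonincreasing in $L$. Thus $z_t$ is nondecreasing on this range. On the profile in (c), the capped plant has the same SoC through slot $t$ and curtails nothing. Proposition 1(a) gives (c).

*Range 2: $L\ge v(\boldsymbol e^t)$.* By Proposition 1(a), $K_L(\boldsymbol e^\tau)=0$ for all $\tau\le t$. Hence $z_\tau(L)=e_\tau$ for $\tau\le t$. All claims follow on this range, using (3) for the bound $e_t\le L+\bar\delta_c$.

Without a common lower bound, one of these two ranges is all of $[\lambda_t,\infty)$, and we are done.

*Range 3: a common lower bound and $\lambda_t\le L\le\underline e$.* Put $c'=c/\eta_c$. For any $0\le L\le\underline e$, the capped plant never discharges, so

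$$K_L(\boldsymbol e)=\sum_\tau(e_\tau-L)-\min\Big\{c',\ \sum_\tau\min\{\bar\delta_c,e_\tau-L\}\Big\}.\tag{10}$$

It follows that

$$\lambda_t=v(\boldsymbol e^0)=[\underline e-\min\{\bar\delta_c,c'/T\}]^+.$$

Let $A_t(L)$ be the inner sum in (10), evaluated on $\boldsymbol e^t$. It is nonincreasing in $L$. On Range 3,

$$A_0=T(\underline e-L)\le c',\qquad A_t-A_{t-1}=\min\{e_t,L+\bar\delta_c\}-\underline e\ge0.$$

Substituting in (10) gives $K_L(\boldsymbol e^0)=0$ and

$$\begin{aligned}z_t(L)&=\underline e+\min\{c',A_t\}-\min\{c',A_{t-1}\}\\&=\underline e+\min\big\{\min\{e_t,L+\bar\delta_c\}-\underline e,\ [c'-A_{t-1}(L)]^+\big\}.\end{aligned}$$

The second expression proves (a) and shows that $z_t$ is nondecreasing on this range.

By the first expression, the entries of the profile in (c) exceed $L$ by a total of $\min\{c',A_t\}\le c'$. Each entry lies in $[L,L+\bar\delta_c]$. Thus (3) holds, which proves (c).

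Ranges 1 and 3 share the point $\underline e$, so (b) holds on their union. ∎

### D. Proof of Lemma 3

*Step 1: one slot.* We show that, for $L\ge\lambda_t$,

$$w_t(L)\le G\big(z_t(L)-L-r(L)\big).\tag{11}$$

Abbreviate $e=e_t$, $\Delta=\Delta_t(L)$, $z=e-\Delta$, $r=r(L)$, and $y=y(L)$. Since $\beta\eta\le1$, we have $y\ge L+r$. By Lemma 2(a), $\Delta\ge0$.

If $\Delta=0$, then (11) follows from the monotonicity of $G$. If $e-y\le-\bar\delta_d$, it follows because $G(e-y)$ is the minimum value of $G$. If $z\ge L+r$, then

$$G(e-y)\le G(e-L-r)=G(z-L-r)+\eta_c\Delta,$$

and (11) follows from $\beta\ge1$.

In the remaining case, $e-y>-\bar\delta_d$, and $L\le z<L+r$ by Lemma 2(a). Since $\eta_c\le\beta\eta_c\le1/\eta_d$, we have $g(w)\le\beta\eta_cw$ for all real $w$. Therefore

$$\begin{aligned}w_t(L)&\le\beta\eta_c(z-y)=\beta\eta_c(z-L)-r/\eta_d\\&\le(z-L-r)/\eta_d=g(z-L-r)\le G(z-L-r).\end{aligned}$$

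*Step 2: splicing.* Given a staircase on $[m..n]$, define

$$\zeta_t=\begin{cases}z_t(\ell_t),&t\in[m..n],\\ \underline e_t,&\text{otherwise}.\end{cases}$$

By Lemma 2(a), $\boldsymbol\zeta\in\mathcal E$.

Fix $t\in[m..n]$. For $\tau\in[m..t]$, we have $\lambda_\tau\le\ell_\tau\le\ell_t$, so Lemma 2(b) gives $\zeta_\tau\le z_\tau(\ell_t)$. For $\tau<m$, the same inequality follows from Lemma 2(a), since $\ell_t\ge\lambda_t\ge\lambda_\tau$. Lemma 2(c) and the monotonicity of $v$ now yield

$$v(\boldsymbol\zeta^t)\le\ell_t.$$

Using (11), the monotonicity of $G$ and $r$, and then (4), we conclude that

$$\sum_{t=m}^nw_t(\ell_t)\le\sum_{t=m}^nG\big(\zeta_t-v(\boldsymbol\zeta^t)-r(v(\boldsymbol\zeta^t))\big)\le c.\qquad∎$$

### E. Proof of Lemma 4

Inductively, $R_t$ is nonnegative and continuous in $L$. Since $y(L)\ge L$, the minimum in Step 2 is attained. Step 3 gives $s_t\ge0$ and $[f_t-y(L)]^+\le R_t(L)$. Hence $B_t(L)\ge0$.

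Set $W_0\equiv0$. By definition, $W_t$ is nonnegative and nondecreasing in $L$. Appending the level $L\ge\lambda_t$ to a staircase shows that

$$W_t(L)\ge W_{t-1}(L)+w_t(L).\tag{12}$$

We prove $s_t\le W_t(L)+\eta_cB_t(L)$ by induction. It is trivial for $t=0$, and also whenever $B_t(L)=s_t/\eta_c$. So assume $B_t(L)<s_t/\eta_c$. Then

$$B_t(L)=R_t(L)-[f_t-y(L)]^+$$

and $s_t>0$. The latter implies $f_t=\min\{u_t,e_t+\bar\delta_d\}$.

*Case 1: $f_t\ge y(L)$ or $f_t=e_t+\bar\delta_d$.* We have

$$g(e_t-f_t)+\eta_c[f_t-y(L)]^+\le G(e_t-y(L)).$$

If $f_t\ge y(L)$, this holds because $G$ has slope at least $\eta_c$ to the right of $e_t-f_t\ge-\bar\delta_d$. Otherwise both sides equal $-\bar\delta_d/\eta_d$. The induction hypothesis and (12) give

$$s_t-\eta_cB_t(L)\le s_{t-1}-\eta_cB_{t-1}(L)+w_t(L)\le W_t(L).$$

*Case 2: $f_t=u_t<y(L)$.* Let $L'$ attain the minimum in Step 2, so that $f_t=y(L')+R_t(L')$. Then $y(L')\le f_t<y(L)$, and hence $L'<L$. Moreover, $B_t(L')=0<s_t/\eta_c$. Case 1 applies to $L'$ and gives

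$$s_t\le W_t(L')\le W_t(L).\qquad∎$$

### F. Proofs of Theorem 1 and Corollary 1

*Feasibility.* The discharge limit and $s_t\ge0$ hold by Step 3. Since $u_t\ge0$, we have $f_t\ge0$. For every $L\ge\lambda_t$, Lemma 2(a) gives

$$y(L)+R_t(L)\ge L+\Delta_t(L)\ge e_t-\bar\delta_c.$$

Thus $f_t\ge e_t-\bar\delta_c$.

Now take $L\ge\max_\tau\overline e_\tau$, which is at least $\lambda_t$. All credits at this level vanish, so $B_t(L)=0$. Lemmas 3 and 4 give $s_t\le W_t(L)\le c$.

*Guarantee.* For $L\ge\lambda_n$, Steps 1 and 5 give

$$0\le B_n(L)\le B_{m-1}(L)+\beta\sum_{t=m}^n\Delta_t(L)-\sum_{t=m}^n[f_t-y(L)]^+.$$

Since $B_{m-1}(L)\le s_{m-1}/\eta_c$, this proves (5). Taking $m=1$ and $n=T$, and using $K_L(\boldsymbol e^0)=0$, proves (6). ∎

*Corollary 1.* Part (b) and the forward direction of (a) follow from (6) and Proposition 1(b).

For the converse in (a), and for (c), take $L=v(\boldsymbol e)\ge\lambda_T$. Then $K_L(\boldsymbol e)=0$, so the assumed inequality bounds the online peak by $L+r(L)$ or by $\rho L$, respectively.

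With lossless storage, the feasible set of each profile is convex. The mean of a randomized online algorithm is therefore a feasible deterministic online algorithm. By Jensen's inequality, it is no worse for any convex objective. We call this the *averaging argument*. It proves the randomized statement in (c).

For (d), recall that $\Delta_t(L)=k_t(L)$ when $L\ge\max_\tau\underline e_\tau$. Combine (5) with Proposition 1(b). ∎

### G. Proof of Proposition 2

Unrolling Step 5 expresses $y(L)+R_t(L)$ as the minimum over $m\in[t]$ of

$$y(L)+\frac{s_{m-1}}{\eta_c}+\beta\sum_{\tau=m}^t\Delta_\tau(L)-\sum_{\tau=m}^{t-1}[f_\tau-y(L)]^+.\tag{13}$$

These functions are piecewise linear in $L$. We show that together they have $\mathcal O(T)$ breakpoints.

In (9), a monotone function with at most three breakpoints is added to the monotone function $q_{t-1}$, and the sum is clipped at $0$ and $c$. Each slot thus creates $\mathcal O(1)$ new breakpoints. The three expressions defining $k_t$ in (2) have monotone pairwise differences, so their maximum also creates only $\mathcal O(1)$ new breakpoints. This covers Ranges 1 and 2 of Appendix C, where $\Delta_\tau=k_\tau$.

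On Range 3, the breakpoints lie among $\underline e$, the points $e_\tau-\bar\delta_c$, and the endpoints of the sets where the monotone functions $A_\tau$ equal $c'$. The last sum in (13) contributes the points $f_\tau/\pi_\beta$.

These points can be maintained in $\mathcal O(T^2)$ operations per slot. So can $v(\boldsymbol e^t)$, which is the least zero of the piecewise linear function $L\mapsto K_L(\boldsymbol e^t)$.

Each function in (13) attains its minimum at a breakpoint or at $\lambda_t$. At each such point, running the recursions for $\Delta_\tau$ and $B_\tau$ takes $\mathcal O(T)$ operations. ∎

### H. Proof of Theorem 2

Write $L_0=v(\boldsymbol e^0)$. If $L_0>0$, then (10) gives

$$K_L(\boldsymbol e)=\sum_te_t-TL-\min\{c',T\bar\delta_c\}\qquad(0\le L\le L_0).\tag{14}$$

Let $S_j$ denote the sum of the $j$ largest entries of a vector. Let $\boldsymbol x$ be feasible, and let $\xi$ be its $j$-th largest entry. Then $S_j(\boldsymbol x)=j\xi+E_\xi(\boldsymbol x)$.

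Put $L=\max\{\xi,L_0\}$. By (14) and $j\le T$, we have $jL+K_L\le j\xi+K_\xi$. With $M=\max\{\pi_\beta,\beta\}$, inequality (6) and Proposition 1(b) give

$$\begin{aligned}S_j(\boldsymbol f)&\le j\pi_\beta L+E_{\pi_\beta L}(\boldsymbol f)\le M(jL+K_L)\\&\le M(j\xi+K_\xi)\le(M/\eta)\,S_j(\boldsymbol x).\end{aligned}$$

Fan's dominance theorem [20, Ch. IV] states that if nonnegative vectors satisfy $S_j(\boldsymbol a)\le S_j(\boldsymbol b)$ for all $j$, then $\|\boldsymbol a\|\le\|\boldsymbol b\|$ for every symmetric norm. This proves (b) and the upper bound in (a).

The peak is itself a symmetric norm. The lower bound in (a) therefore follows from the definition of $\pi^*$ and the averaging argument. ∎

### I. Proof of Theorem 3

Put $F(L)=E_{\pi^*L}(\boldsymbol f)$ and $X=\sum_tx_t$. We claim that

$$F(L)\le\gamma E_L(\boldsymbol x)\qquad\text{for all }L\ge0.\tag{15}$$

For $L\ge L_0$, this follows from (1).

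Suppose that $L<L_0$. Feasibility gives $X\ge\sum_te_t-\min\{c,T\bar\delta_c\}$. By (6) and (14),

$$0\le F(L_0)\le X-TL_0.$$

Also, $F(0)\le\gamma X$. Since $F$ is convex,

$$F(L)\le\Big(1-\frac L{L_0}\Big)\gamma X+\frac L{L_0}\gamma(X-TL_0)=\gamma(X-TL)\le\gamma E_L(\boldsymbol x).$$

This proves (15).

Write $h(a)=\int[a-w]^+\,\nu(dw)$ for a nonnegative measure $\nu$ on $[0,\infty)$. Integrating (15) at $L=w/\pi^*$ gives

$$\sum_th(f_t)\le\gamma\sum_t\int[x_t-w/\pi^*]^+\,\nu(dw)=\frac\gamma{\pi^*}\sum_th(\pi^*x_t).$$

The $\ell_p$ bound follows by taking $h(a)=a^p$, and by a limit for $p=\infty$.

If $\boldsymbol x$ ends empty, then $X=\sum_te_t\ge\sum_tf_t$. If $\underline e=0$, then $L_0=0$, and (1) at $L=0$ gives $\sum_tf_t\le X$. ∎

### J. Proof of Proposition 3

By the averaging argument, it suffices to consider deterministic algorithms. On the profile $(1,0,\dots,0)$ the offline injection can be zero. An algorithm with a finite ratio must therefore inject nothing in the first $T-1$ slots of this profile.

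On $(1,0,\dots,0,1)$, it must then inject at least $1$ in the last slot. The constant schedule $1/T$ is feasible for this profile and has $\ell_p$ norm $T^{1/p-1}$. Thus every CR for $\ell_p$ is at least $T^{1-1/p}$.

Lemma 1 gives $\pi^*\le T$, so $\pi^*=T$. Theorem 3 with $\gamma=1$ gives the matching upper bound. ∎

### K. Proof of Theorem 4

Write $a=\underline e$ and $b=\overline e$. Then $L_0=a-c/T\ge7a/8$.

*Upper bound.* We verify (4) for $\pi=\sqrt{2b/L_0}$. Take $\boldsymbol z\in\mathcal E$ and an interval $[m..n]$ of $N$ slots. Put

$$D=\sum_{t=m}^nz_t-c,\qquad V=\sum_{t=m}^nv(\boldsymbol z^t).$$

We need $D\le\pi V$, and we may assume $D>0$.

First, $V\ge NL_0$. Second, applying (3) on $[m..n-j]$ gives $v(\boldsymbol z^{n-j})\ge[D-jb]^+/N$ for $0\le j<N$. Since $D<Nb$,

$$V\ge\frac1N\sum_{j\ge0}[D-jb]^+\ge\frac{D^2}{2bN}.$$

Multiplying the two bounds gives $V^2\ge D^2L_0/(2b)$, as required. Hence

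$$\pi^*\le\sqrt{16\theta/7}<1.52\sqrt\theta.\tag{16}$$

Every feasible $\boldsymbol x$ injects at least $\sum_te_t-c\ge\frac78\sum_te_t$. Theorem 3 with $\gamma=8/7$ proves the upper bound.

*Lower bound.* By the averaging argument, consider a deterministic algorithm. We may assume $\theta\ge2$, since otherwise the bound is below one. Put $\mu=\sqrt{ab}$ and

$$n_1=\lceil c/b\rceil,\qquad n_2=\lceil c/\mu\rceil,\qquad n_3=\lceil c/a\rceil.$$

Because $c\ge b$, each number is at most twice its unrounded value. A *burst* consists of $n_1$ slots, each generating $c/n_1\in[b/2,b]$. A *quiet* slot generates $a$.

Divide the horizon into as many blocks as fit, and make any leftover slots quiet. A block has four parts:

1. a burst;
2. $n_2$ quiet slots;
3. $n_1$ slots, specified below;
4. $n_3$ quiet slots.

Its length is at most $4n_3\le8c/a\le T$, so there is at least one block. We build an offline schedule that starts and ends each block empty. For finite $p$, we compare the sums of $p$-th powers of the injections, which we call costs.

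*Case 1: the algorithm injects at least $c/2$ in parts 1 and 2.* Make part 3 quiet. Since $n_1+n_2\le4c/\mu$, convexity shows that the online cost of the block is at least $(c/2)(\mu/8)^{p-1}$.

The offline schedule stores the burst and releases it evenly in part 4. It injects nothing in part 1 and at most $2a$ in each other slot. Its cost is at most $3n_3(2a)^p\le12c(2a)^{p-1}$.

*Case 2: the algorithm injects less than $c/2$ in parts 1 and 2.* Make part 3 a burst. Parts 1–3 generate at least $2c$, of which at most $c$ can remain in storage. The algorithm therefore injects at least $c/2$ in part 3, at a cost of at least $(c/2)(b/4)^{p-1}$.

The offline schedule stores both bursts and releases them evenly in parts 2 and 4. Its cost is at most $n_2(2\mu)^p+n_3(2a)^p\le8c(2\mu)^{p-1}$.

Passing the leftover slots through costs at most $8ca^{p-1}$, which we add to the first block. The offline bounds become at most $20c(2a)^{p-1}$ and $16c(2\mu)^{p-1}$. Since $\mu/a=b/\mu=\sqrt\theta$, every block has a cost ratio of at least

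$$\frac1{40}\Big(\frac{\sqrt\theta}{16}\Big)^{p-1}\ge\frac{\theta^{(p-1)/2}}{40^p}.$$

Summing over blocks and taking $p$-th roots proves the bound. The construction does not depend on $p$, so the case $p=\infty$ follows by a limit. ∎

### L. Proof of Proposition 4

Keep the notation of Appendix K. Open with $n_0=\lceil2c/b\rceil$ slots that generate $b$. Then repeat a burst followed by $n_3$ quiet slots, and make any leftover slots quiet.

After the opening, (3) gives $v(\boldsymbol e^t)\ge b-c/n_0\ge b/2$. By (7), the algorithm injects at least $b/2$ in every burst slot.

An offline schedule can pass the opening through, store each burst, and release it over the following $n_3$ slots. After the opening it never exceeds $2a$. Hence $K_{2a}(\boldsymbol e)\le n_0b$ for all $T$.

By (16) and $\theta\ge64$, we have $2\pi^*a\le0.38b$. Each burst slot therefore adds at least $0.12b$ to $E_{2\pi^*a}(\boldsymbol f)$. The number of burst slots grows linearly in $T$.

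In each period, the online $p$-th power cost is at least $(c/2)(b/2)^{p-1}$, and the offline cost is at most $4c(2a)^{p-1}$. The opening and leftover slots have bounded offline cost. The lower limit of the cost ratio is thus at least

$$\frac18\Big(\frac\theta4\Big)^{p-1}\ge\frac{\theta^{p-1}}{8^p}.$$

Taking $p$-th roots completes the proof. ∎
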